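# Histograms for Point and Rangesum Queries at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A database system uses one histogram to estimate both single entries and range sums of an array of length $N$. Near-optimal $B$-bucket histograms can be built for either purpose. We determine how many buckets are needed to compete with both optima at once. Error is sum square error, taken over all points and over all ranges respectively, and bucket heights are arbitrary reals.

For every $B\ge4$, exactly $\lfloor(5B-3)/2\rfloor$ buckets are needed for an approximation factor independent of $N$. With that many, the factor is an absolute constant. For fixed $B\ge 4$, the best worst-case factor is $\Theta(N)$ with $B$ to $2B-2$ buckets, and $\Theta(\sqrt N)$ from $2B-1$ buckets up to one below the threshold. In particular, the $(2,1)$-approximation of Muthukrishnan and Strauss for rangesums cannot be given a bounded pointwise guarantee. With $10B$ buckets, both optima can be matched with no loss.

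We also consider competing, for every $w$ at once, with the best $B$-bucket histogram for ranges of length at most $w$. For large $B$ and $N/B$, a constant factor takes $\Theta(B\log(N/B))$ buckets. With $\alpha B$ buckets, for fixed $\alpha\in(k+\frac12,k+1)$ and integer $k\ge1$, the best factor is $\Theta((N/B)^{1/k})$.

## 1 Introduction

A *$B$-bucket histogram* $\mathbf H$ for a signal $\mathbf A[0\cdots N-1]$ is an array that is constant on each of at most $B$ intervals partitioning the domain. It answers a query for $\mathbf A[\ell,r)=\sum_{\ell\le i<r}\mathbf A[i]$ with $\mathbf H[\ell,r)$. Its error on ranges of length at most $w$ is

$$E_w=\sum_{0<r-\ell\le w}\big(\mathbf A[\ell,r)-\mathbf H[\ell,r)\big)^2,$$

where $\ell,r\in\{0,\dots,N\}$. Let $\mathrm{OPT}_w$ be the least such error of a $B$-bucket histogram. We call $E_1$ the *pointwise* error and $E_N$ the *rangesum* error.

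These two errors have been optimized separately. Jagadish et al. [6] find $\mathrm{OPT}_1$ by dynamic programming. After work on restricted heights [4] and hierarchical ranges [7], Muthukrishnan and Strauss [8] gave general algorithms for rangesums. They reach error $\mathrm{OPT}_N$ with $2B-1$ buckets, which they call a $(2,1)$-approximation, and error $(1+\epsilon)\mathrm{OPT}_N$ with $B$ buckets.

As they observe, systems use a single histogram for both kinds of query, and such versatility is an old design goal [5]. The two optima are known to behave differently [7, 8]. That leaves open whether a third histogram, perhaps slightly larger, is good for both. We know of no earlier bounds on how large it must be.

The nearest work outside databases concerns finite elements, since our two errors are discrete $H^1$ and $L_2$ errors of a linear spline. Crouzeix and Thomée [2] showed that $H^1$ stability of the $L_2$ projection depends on the grading of the mesh. Tantardini, Veeser and Verfürth [11] treat weighted sums of the two errors on shape-regular meshes. In those works the mesh is given. Here two arbitrary meshes are given, and we must find a third that is as small as possible.

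Let $\beta(N,B,M)$ be the least $\beta$ such that every signal of length $N$ has an $M$-bucket histogram with both $E_1\le\beta\,\mathrm{OPT}_1$ and $E_N\le\beta\,\mathrm{OPT}_N$. Put

$$M^*=\lfloor(5B-3)/2\rfloor .$$

We prove the following.

1. *For fixed $B\ge4$ and $N\to\infty$,*

$$\beta(N,B,M)=\begin{cases}\Theta(N), & B\le M\le 2B-2,\\ \Theta(\sqrt N), & 2B-1\le M<M^*,\\ O(1), & M\ge M^*.\end{cases}$$

   The last constant is independent of $B$. The bounds are also tight when $B$ grows. For fixed $\alpha$, $M=\lfloor\alpha B\rfloor$, large $B$ and $N\ge16B$, the factor is $\Theta(N/B)$ if $1<\alpha<2$ and $\Theta(\sqrt{N/B})$ if $2<\alpha<5/2$ (Theorems 3.1, 3.2 and 4.1).

2. *Every signal has a $(10B-1)$-bucket histogram with $E_1\le\mathrm{OPT}_1$ and $E_N\le\mathrm{OPT}_N$* (Theorem 4.2).

   So a guarantee of no loss in error does extend to both query types, with a larger constant in the number of buckets.

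3. *For large $B$ and $N/B$, achieving $E_w=O(\mathrm{OPT}_w)$ for all $w$ at once takes $\Theta(B\log(N/B))$ buckets in the worst case. With $\alpha B$ buckets, for fixed $\alpha\in(k+\frac12,k+1)$ and integer $k\ge1$, the best factor is $\Theta((N/B)^{1/k})$* (Theorems 5.1–5.3).

   Such a histogram is competitive under every query distribution in which the probability of a range is a nonincreasing function of its length. This is because those errors are nonnegative combinations of the $E_w$.

The lower bounds are explicit nonnegative integer signals. They apply to every construction or maintenance algorithm, whatever its time and space.

One might expect the union of the two sets of boundaries, which gives $2B-1$ buckets, to be enough. It fails because of the long range dependence emphasized in [8]. A pointwise histogram spends two boundaries to isolate a tall entry, and ignores a shallow dip of equal mass beside it. A rangesum histogram ignores both, since they cancel in most ranges. A histogram for both purposes must record the tall entry, and must then spend a third boundary to cancel its mass. Thus $B$ pointwise boundaries grow to $3B/2$, in addition to the $B$ needed for rangesums. Our upper bound shows that this is the only obstruction.

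## 2 Preliminary Definitions

We work with real arrays indexed by $\{0,\dots,N\}$. Write $\Delta f(x)=f(x+1)-f(x)$ for the slopes of $f$, and $\|\cdot\|$ for the Euclidean norm. A subscript $J$ restricts a norm to the points, or the slopes, of a closed interval $J$. A *knot* of $f$ is a point $0<x<N$ with $\Delta f(x)\ne\Delta f(x-1)$. Throughout, $m=B-1$. Implied constants in lemmas and theorems are absolute.

Let $X$ be a prefix array of the signal, so that $\Delta X=\mathbf A$. The $M$-bucket histograms are the arrays $\Delta G$ where $G$ has at most $M-1$ knots. With $f=X-G$, the error is $E_w(f)=\sum_{0<r-\ell\le w}(f(r)-f(\ell))^2$, whose square root is a seminorm. As in [8],

$$E_1(f)=\|\Delta f\|^2,\qquad E_N(f)=(N+1)\min_c\|f-c\|^2 .$$

Bounding the contribution of each length separately gives

$$E_w(f)\le4w\|f\|^2,\qquad E_w(f)\le w^3\|\Delta f\|^2. \tag{1}$$

For real $t\ge1$, the *$K$-functional* is the seminorm

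$$K_t(f)=\min_R\big(\|f-R\|+t\|\Delta R\|\big).$$

It is nondecreasing in $t$, while $K_t(f)/t$ is nonincreasing. The next lemma is a discrete form of the classical equivalence between $K$-functionals and averaged moduli of smoothness [3].

**Lemma 2.1.** *For integers $1\le w\le N$, we have $\frac12\sqrt{E_w(f)/w}\le K_w(f)\le4\sqrt{E_w(f)/w}$.*

*Proof:* The first inequality follows by applying (1) to $f-R$ and to $R$.

For the second, let $R(x)$ be the mean of $f$ over the $w$ points starting at $\min(x,N+1-w)$. By convexity, $\|f-R\|^2\le2E_w(f)/w$. Also $w\Delta R(x)$ equals $f(x+w)-f(x)$ for $x\le N-w$, and is zero otherwise. Split this difference at $x+d$ and average over $1\le d\le w$. This gives $w^2\|\Delta R\|^2\le4E_w(f)/w$. ∎

A *mesh* is a set $T\subseteq\{0,\dots,N\}$ containing $0$ and $N$. Its *gaps* are the closed intervals between consecutive points. An array is *on* $T$ if all its knots lie in $T$. If $U$ is the array on $T$ that agrees with $R$ at the points of $T$, then on each gap $J$,

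$$\|\Delta U\|_J^2+\|\Delta(R-U)\|_J^2=\|\Delta R\|_J^2. \tag{2}$$

By Cauchy–Schwarz, if $J$ has length $|J|$ and $x\in J$ is at distance $i$ from an end of $J$,

$$|(R-U)(x)|\le\sqrt i\,\|\Delta R\|_J,\qquad\text{and so}\qquad\|R-U\|_J\le|J|\,\|\Delta R\|_J. \tag{3}$$

## 3 Lower Bounds

Assume $B\ge4$. We build $X$ from patterns placed on *windows* with disjoint interiors, and set it to zero elsewhere. All slopes will be at most 1 in absolute value and will have a common denominator at most $N$. Scaling $\mathbf A$ and adding a constant to it leave error ratios unchanged, so the signals can be taken to have integer entries in $[0,2N]$.

### 3.1 Fewer Than $2B-1$ Buckets

Let $\lambda$ be even, and let $p_1<\dots<p_m$ be spaced $\lambda$ apart. A *zigzag of pitch $\lambda$* is zero outside $(p_1,p_m)$, equals $(-1)^i$ at $p_i$ for $1<i<m$, and is linear between consecutive $p_i$. It has $m$ knots, and its slope changes by at least $1/\lambda$ at each. Its windows are the intervals $[p_i-\lambda/2,\,p_i+\lambda/2]$, of total length $m\lambda$. A zigzag $Z$ satisfies

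$$\|Z\|^2\le m\lambda,\qquad\|\Delta Z\|^2\le4m/\lambda. \tag{4}$$

Say that $G$ *misses* a window if it has no knot in the window's interior.

**Lemma 3.1.** *If $G$ misses a window $W$ of a zigzag of pitch $\lambda$, then $f=X-G$ satisfies $\|\Delta f\|_W^2\ge1/(4\lambda)$ and $\min_c\|f-c\|_W^2\ge\lambda/384$.*

*Proof:* Measure $x$ from the center of $W$. Then $f-c=a+bx+\kappa|x|$ on $W$, with $|\kappa|\ge1/(2\lambda)$. Hence $\|\Delta f\|_W^2=\lambda(b^2+\kappa^2)\ge 1/(4\lambda)$. The even and odd parts are orthogonal, so

$$\|f-c\|_W^2\ge\sum_{x=0}^{\lambda/2}(a+\kappa x)^2\ge\frac{\kappa^2(\lambda/2)^3}{12}\ge\frac\lambda{384}.\qquad∎$$

**Theorem 3.1.** *If $B\ge4$, $N\ge4B$ and $1\le d<2B-1$, then $\beta(N,B,2B-1-d)=\Omega(dN/B^2)$.*

*Proof:* Let $X$ consist of a zigzag of pitch 2 and one of pitch $\lambda=2\lfloor N/(4B)\rfloor$. Taking $G$ to be one zigzag or the other shows that $\mathrm{OPT}_1\le4m/\lambda$ and $\mathrm{OPT}_N\le2m(N+1)$.

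An array with at most $2m-d$ knots misses at least $d/2$ windows of one of the zigzags. If it is the first, then $E_1=\Omega(d)$. If it is the second, then $E_N=\Omega(d\lambda N)$, since each point lies in at most two windows. In either case the ratio to the optimum is $\Omega(d\lambda/B)$. ∎

### 3.2 Fewer Than $M^*$ Buckets

Let $N\ge16B$, and put $s=\lfloor\sqrt{N/(16B)}\rfloor$ and $\lambda=8s^2$. A *tooth* at $p$ has window $[p-\lambda,\,p+\lambda]$. It is given by

$$X(p+1+i)=1-i/s\qquad(0\le i\le s),$$

with $X=0$ on the rest of the window. For example, when $s=4$ the signal near $p$ is proportional to $(0,0,4,-1,-1,-1,-1,0,0)$.

**Lemma 3.2.** *If $G$ has at most two knots in the interior of the window $W$ of a tooth, then $f=X-G$ satisfies $\|\Delta f\|_W^2\ge1/16$ or $\|f\|_W^2\ge\lambda/384$.*

*Proof:* Suppose $\|\Delta f\|_W<1/4$. The values of $\Delta G$ at $p-1$, $p$ and $p+1$ are then within $1/4$ of $0$, $1$ and $-1/s$. So the two knots are $p$ and $p+1$, and $G(p+1)-G(p)>3/4$. At one of these two points, $|G|>3/8$.

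Let $g(i)$ be the value of $G$ at distance $i$ from that point, moving away from the other knot. Then $g$ is linear for $0\le i<\lambda$, and $f=-g$ at distances $s\le i<\lambda$. Since $g(0)=2g(i)-g(2i)$, we have $g(i)^2+g(2i)^2\ge g(0)^2/5$. Sum this over $\lambda/4\le i<\lambda/2$. No point is used twice, so

$$\|f\|_W^2\ge\frac\lambda4\cdot\frac15\cdot\frac9{64}\ge\frac\lambda{384}.\qquad∎$$

Now let $X$ consist of $n=\lfloor m/2\rfloor$ teeth and one zigzag of pitch $\lambda$. If $m$ is odd, also put a *spike* on the window $[0,2]$, where $X$ takes the values $(-1,0,0)$. Missing that window costs $\|\Delta f\|_W^2\ge1/2$. The windows have total length at most $2B\lambda\le N$, so they fit.

For point queries, take the histogram that equals 1 at the positive entry of each tooth and of the spike, and 0 elsewhere. It has at most $m$ boundaries. For rangesums, take $G$ to be the zigzag. These choices give

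$$\mathrm{OPT}_1\le\frac ns+\frac{4m}\lambda\le\frac ms,\qquad\frac{\mathrm{OPT}_N}{N+1}\le ns+(m-2n)\le ms .$$

Assign a demand of three knots to each tooth window and one knot to every other window. The total demand is $3n+m+(m-2n)=M^*-1$. Let $G$ have at most $M^*-1-d$ knots, and shift it by a constant so that $E_N=(N+1)\|f\|^2$.

At least $d/3$ windows receive fewer interior knots than they demand. By Lemmas 3.1 and 3.2, each of them has $\|\Delta f\|_W^2\ge1/16$ or $\|f\|_W^2\ge\lambda/384$. Therefore $E_1=\Omega(d)$ or $E_N/(N+1)=\Omega(ds^2)$. In either case the ratio to the optimum is $\Omega(ds/B)$. We have proved:

**Theorem 3.2.** *If $B\ge4$, $N\ge16B$ and $1\le d<M^*$, then $\beta(N,B,M^*-d)=\Omega\big((d/B)\sqrt{N/B}\big)$.*

## 4 Matching Constructions

### 4.1 A Constant Factor with $M^*$ Buckets

Let $G_1$ be good for short ranges and $G_2$ for long ones. We add to $G_1$ a smoothed copy of $D=G_2-G_1$. We first describe the meshes on which $D$ can be smoothed, and then show that small ones exist.

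**Definition 1.** Fix integers $1\le h\le s$. A gap is *long* if its length exceeds $s$, and *short* otherwise. A *run* is a maximal interval made of one or more short gaps. It is *inner* if it contains neither $0$ nor $N$. A mesh is *$(s,h)$-adapted* to $D$ if

- $D$ is linear on every long gap, and
- every inner run containing two or more knots of $D$ has length at least $h$.

**Lemma 4.1.** *Let $T$ be $(s,h)$-adapted to $D$. Let $R$ be any array and put $\Phi=\|D-R\|+s\|\Delta R\|$. (In particular, $\Phi$ may be $K_s(D)$.)*

*(a) If all gaps have length at most $L$, some $U$ on $T$ has $\|D-U\|=O(\Phi\sqrt{1+L/s})$ and $\|\Delta U\|\le\Phi/s$.*

*(b) Some $Y$ on $T$ has $\|D-Y\|=O(\Phi)$ and $\|\Delta Y\|=O(\Phi/\sqrt{sh})$.*

*Proof:* Let $U$ interpolate $R$ on $T$, and put $\delta=D-U=(D-R)+(R-U)$. By (2), $\|\Delta U\|\le\Phi/s$. By (3), the short gaps contribute $O(\Phi^2)$ to $\|\delta\|^2$.

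On a long gap $J$ the array $\delta$ is linear, so its largest absolute value $\delta_J$ occurs at an end. At every point of $J$ within distance $s/4$ of that end, $|\delta|\ge\delta_J/2$. At those points, (3) gives $\delta_J\le2|D-R|+\sqrt s\,\|\Delta R\|_J$. There are at least $s/4$ of them. Squaring and averaging, we get $\delta_J^2\le32\|D-R\|_J^2/s+2s\|\Delta R\|_J^2$, and therefore

$$\sum_{J\text{ long}}\delta_J^2=O(\Phi^2/s). \tag{5}$$

Since $\|\delta\|_J^2\le(L+1)\delta_J^2$, part (a) follows.

For (b), take $Y=U$ if there is no long gap. Otherwise let $Y=U+Z$, where $Z=\delta$ on the long gaps and $Z$ is extended to each run $I$ as follows.

- If $|I|\ge s$, form one ramp for each end $p$ that $I$ shares with a long gap. The ramp equals $\delta(p)$ at $p$, falls linearly to zero at the first mesh point of $I$ at distance at least $s$ from $p$, and then stays zero. Its length is between $s$ and $2s$. Let $Z$ be the sum of these ramps.
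- If $|I|<s$ and $I$ is inner, let $Z$ be linear on $I$.
- If $|I|<s$ and $I$ is not inner, let $Z$ be constant on $I$.

Then $Y$ is on $T$. Let $\delta_I$ be the largest $\delta_J$ among the long gaps next to $I$. In every case $\|Z\|_I^2=O(s\delta_I^2)$. So (5) gives $\|D-Y\|=\|\delta-Z\|=O(\Phi)$.

Next, $\|\Delta Z\|_J^2=O(\delta_J^2/s)$ on a long gap, and $\|\Delta Z\|_I^2=O(\delta_I^2/h)$ on every run other than an inner run of length less than $h$. By (5) these terms sum to $O(\Phi^2/(sh))$.

An inner run $I$ of length less than $h$ contains at most one knot of $D$. So each slope of $D$ on $I$ equals its slope on one of the two neighboring long gaps $J,J'$. These gaps are longer than $I$, whence $\|\Delta D\|_I^2\le\|\Delta D\|_J^2+\|\Delta D\|_{J'}^2$. On long gaps $D=U+Z$, and on $I$ we have $\|\Delta Z\|_I\le\|\Delta D\|_I+\|\Delta U\|_I$ by (2). Hence all such runs together contribute

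$$O\Big(\|\Delta U\|^2+\sum_{J\text{ long}}\|\Delta Z\|_J^2\Big)=O(\Phi^2/s^2)$$

to $\|\Delta Z\|^2$. This proves (b). ∎

The next lemma is stated for a chain of arrays, as needed in Section 5. The present section uses only $n=2$.

**Lemma 4.2.** *Let $G_1,\dots,G_n$ have at most $m$ knots each. Let $1=s_0\le s_1\le\dots\le s_{n-1}$ be integers and let $S\subseteq\{1,\dots,n-1\}$. Put $h_j=s_j$ for $j\in S$ and $h_j=s_{j-1}$ otherwise. There are meshes $T_1,\dots,T_{n-1}$ such that $T_j$ is $(s_j,h_j)$-adapted to $D_j=G_{j+1}-G_j$, and the union of their interior points with the knots of $G_1$ has size at most $nm+|S|\lfloor m/2\rfloor$.*

*Proof:* Start with the pool $\{0,N\}$. Process the knots of $G_1$, then those of $G_2$, and so on. Each knot $x$ of $G_l$ receives an interval containing it:

- If no point $p$ of the pool has $0<|p-x|<s_{l-1}$, the interval is $\{x\}$.
- Otherwise, take the interval of length $s_{l-1}$ that starts at such a $p$ and extends toward $x$, truncated to $[0,N]$.

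Add the interval's endpoints to the pool. At most one is new. As $s_0=1$, every knot of $G_1$ enters the pool.

Let $T_j$ consist of $0$, $N$ and the endpoints of the intervals given to the knots of $G_j$ and $G_{j+1}$. These intervals have length at most $s_j$ and cover the knots of $D_j$. So $D_j$ is linear on every gap longer than $s_j$.

Consider an inner run containing distinct knots $x,x'$ of $D_j$. It contains their intervals, which are therefore untruncated. Say $x'$ was processed after $x$, as a knot of $G_l$ with $l\in\{j,j+1\}$. If its interval is not $\{x'\}$, that interval has length $s_{l-1}$. If it is $\{x'\}$, the interval of $x$ has an endpoint other than $x'$. That endpoint was already in the pool, so it is at distance at least $s_{l-1}$ from $x'$. Either way, the run has length at least $s_{l-1}\ge s_{j-1}$. This settles the case $j\notin S$.

For $j\in S$, the same argument shows that such a run has length at least $s_j$ if either $x$ or $x'$ is a knot of $G_{j+1}$. So each run that is too short contains two knots of $G_j$. Runs are disjoint, so at most $\lfloor m/2\rfloor$ are too short. For each such run $[p,q]$, add to $T_j$ the point $p+s_j$, which lies inside the next long gap. Every run of the new mesh either contains an interval $[p,p+s_j]$ or is an old run that needed no change. Every new long gap lies within an old one. Hence $T_j$ is now $(s_j,s_j)$-adapted. ∎

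For an integer $g\ge0$, put $L=\lceil N/(g+1)\rceil$. The *grid* is the mesh consisting of $N$ and the multiples of $L$ in $[0,N]$. It has at most $g$ interior points.

**Theorem 4.1.** *For $g\ge0$ and $L=\lceil N/(g+1)\rceil$,*

$$\beta(N,B,B+g)=O(L),\qquad\beta(N,B,2B-1+g)=O(\sqrt L),\qquad\beta(N,B,M^*)=O(1).$$

*Proof:* Choose $G_1$ and $G_2$, with at most $m$ knots each, to minimize $e_1=\|\Delta(X-G_1)\|$ and $e_2=\|X-G_2\|$. Note that $\|\Delta(X-G_2)\|\le2e_2$. If $e_1=0$, use $G_1$. If $e_2\le e_1$, use $G_2$. Otherwise put $s=\lceil e_2/e_1\rceil$, so that $se_1/2\le e_2\le se_1$.

Apply Lemma 4.1 with $D=G_2-G_1$ and $R=X-G_1$, for which $\Phi\le3e_2$. For any $Y$,

$$X-(G_1+Y)=(X-G_1)-Y=(X-G_2)+(D-Y).$$

Thus part (b) gives an array $G_1+Y$ with pointwise factor $O(s/h)$ and rangesum factor $O(1)$. Part (a) gives an array $G_1+U$ with factors $O(1)$ and $O(1+L/s)$.

For the third bound, use Lemma 4.2 with $n=2$, $s_1=s$ and $S=\{1\}$. Then $h=s$, and $G_1+Y$ has at most $2m+\lfloor m/2\rfloor=M^*-1$ knots.

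For the second, use the grid together with the knots of $G_1$ and $G_2$. This mesh is $(s,1)$-adapted. Use part (b) if $s\le\sqrt L$, and part (a) otherwise.

For the first, use $G_2$ if $s\le\sqrt L$. Otherwise add to $G_1$ the interpolant of $R$ on the grid. By (2) and (3), the residual $f$ has $\|\Delta f\|\le e_1$ and $\|f\|\le Le_1\le2\sqrt L\,e_2$. ∎

The construction does not rely on the optimality of $G_1$ and $G_2$. It merges any two $B$-bucket histograms in polynomial time, with these factors relative to the pointwise error of the first and the rangesum error of the second. It can therefore be applied to the outputs of [6] and of the $B$-bucket algorithm of [8].

### 4.2 No Loss with $10B$ Buckets

To remove the constant factor, we form an ideal compromise between $G_1$ and $G_2$, which may have many knots. We then replace it by an unbiased sparse sample, in the manner of Maurey's method [9].

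**Theorem 4.2.** *Every signal has a $(10B-1)$-bucket histogram with $E_1\le\mathrm{OPT}_1$ and $E_N\le\mathrm{OPT}_N$.*

*Proof:* Take $G_1,G_2,e_1,e_2$ as above. We may assume that $\|\Delta(X-G_2)\|>e_1$ and $\min_c\|X-G_1-c\|>e_2$, since otherwise one of the two arrays suffices. Let $T$ be the mesh formed by their knots. It has $n\le2B-1$ gaps.

For $\tau>0$, write $\|f\|_\tau^2=\|f\|^2+\tau\|\Delta f\|^2$. Let $F$ minimize

$$Q(F)=\|F-G_2\|^2+\tau\|\Delta(F-G_1)\|^2,$$

and put $Z=F-G_2$. Expanding $Q$ about its minimum gives

$$e_2^2+\tau e_1^2=Q(X)=\|X-F\|_\tau^2+Q(F)\ge\|X-F\|_\tau^2+\|Z\|^2. \tag{6}$$

*Sampling.* Fix a gap and shift coordinates so that it is $[0,\lambda]$. At its interior points, stationarity of $Q$ gives $Z(x+1)-2Z(x)+Z(x-1)=Z(x)/\tau$. Hence

$$Z(x)=Z(0)\,p(x)+Z(\lambda)\,p(\lambda-x),\qquad p(x)=\frac{\sinh\theta(\lambda-x)}{\sinh\theta\lambda},$$

where $\theta>0$ satisfies $2\cosh\theta-2=1/\tau$.

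For $1\le u\le\lambda$, let $\psi_u(x)=\max(0,1-x/u)$. Put $\pi_u=u\,p(u)/\tau$ for $u<\lambda$, and $\pi_\lambda=\lambda\,p(\lambda-1)$. Then $p=\sum_u\pi_u\psi_u$ at the integers, because the two sides have equal second differences and agree at $\lambda-1$ and $\lambda$. Evaluating at $0$ shows that $\pi$ is a probability distribution.

Replace each of the two copies of $p$ in the formula for $Z$ by an average of two ramps drawn from $\pi$. Make all draws, in all gaps, independent, and add $G_2$. The resulting random array $G$ has mean $F$, equals $F$ on $T$, and has at most four knots inside each gap.

*Variance.* On the gap, $\|\Delta\psi_u\|^2=1/u=1-\psi_u(1)$, which has mean $1-p(1)$. Summation by parts gives $\tau\|\Delta p\|^2+\sum_{0<x<\lambda}p(x)^2=\tau(1-p(1))$. Also $\sum_{x>0}\psi_u(x)^2\le(u-1)/3=\frac23\sum_{x>0}\psi_u(x)$. With $y=\theta\lambda/2$, it follows that

$$\mathbb E\|\psi_u-p\|_\tau^2=\mathbb E\sum_{0<x<\lambda}\psi_u(x)^2\le\frac23\sum_{0<x<\lambda}p(x)\le\frac23\int_0^\lambda p=\frac{2\tanh y}{3\theta}.$$

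Averaging two samples halves this. So the gap contributes at most $z\tanh y/(3\theta)$ to $\mathbb E\|G-F\|_\tau^2$, where $z=Z(0)^2+Z(\lambda)^2$.

Now extend $Z$ to real $x$ by its formula. In the variable $v=\theta(x-\lambda/2)$ it equals $a\cosh v/\cosh y+b\sinh v/\sinh y$, with $2(a^2+b^2)=z$. The two terms are orthogonal on $[-y,y]$, where also $\cosh v/\cosh y\ge|\sinh v|/\sinh y$. Therefore

$$\int_0^\lambda Z^2\ge\frac z\theta\int_0^y\frac{\sinh^2v}{\sinh^2y}\,dv\ge\frac z\theta\int_0^y\frac{\sinh^2v\,\cosh v}{\sinh^2y\,\cosh y}\,dv=\frac{z\tanh y}{3\theta}.$$

Since $Z''=\theta^2Z$, the function $Z^2$ is convex, and its integral is at most its trapezoid sum. The trapezoid sums of all gaps total at most $\|Z\|^2$. Thus $\mathbb E\|G-F\|_\tau^2\le\|Z\|^2$, and (6) yields

$$\mathbb E\|X-G\|^2+\tau\,\mathbb E\|\Delta(X-G)\|^2\le e_2^2+\tau e_1^2. \tag{7}$$

*Choosing $\tau$.* Both expectations are continuous in $\tau$, and each is at least the corresponding error of $F$. As $\tau\to0$, $F$ tends to $G_2$, so the second expectation exceeds $e_1^2$. As $\tau\to\infty$, $\Delta(F-G_1)$ tends to zero, so the first exceeds $e_2^2$. By (7), the second is then below $e_1^2$. Hence for some $\tau$ the second equals $e_1^2$, and by (7) the first is at most $e_2^2$.

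*Fixing the samples.* We finish with a Shapley–Folkman argument [10]. Since $G$ is fixed on $T$, each error is a constant plus a sum of contributions from the gaps. Choose a distribution over the finitely many outcomes in each gap so as to minimize the first expectation, subject to the second being $e_1^2$. This linear program has $n+1$ equations, so some optimal solution uses at most $n+1$ outcomes in all.

Take the mean array of that solution. By convexity its errors are at most $e_2^2$ and $e_1^2$. It has at most $(n-1)+4(n+1)\le10B-2$ knots. ∎

## 5 All Range Lengths

Call a histogram *$\beta$-universal* if $E_w\le\beta\,\mathrm{OPT}_w$ for every $1\le w\le N$.

### 5.1 A Lower Bound

**Theorem 5.1.** *Let $B\ge4$, let $k,d\ge1$ be integers, and suppose $\rho=\lfloor(N/(4B))^{1/k}\rfloor\ge2$. For some signal, every $\beta$-universal histogram with at most $(k+1)m+1-d$ buckets has $\beta=\Omega(d\rho/(kB))$.*

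*Proof:* Let $X$ consist of zigzags of pitches $2,2\rho,\dots,2\rho^k$. Their total length is at most $4m\rho^k\le N$. The histogram misses at least $d/(k+1)$ windows of some zigzag, say the one of pitch $w$. By Lemma 3.1, the ranges inside each missed window $W$ contribute $(w+1)\min_c\|f-c\|_W^2\ge w^2/384$ to $E_w$.

On the other hand, a $B$-bucket histogram can reproduce that zigzag exactly. By (4), the finer zigzags together have $\|\cdot\|^2\le2mw/\rho$, and the coarser ones have $\|\Delta\,\cdot\|^2\le8m/(\rho w)$. So (1) gives $\mathrm{OPT}_w\le32mw^2/\rho$. ∎

Given $\beta\ge1$, take $k=\lfloor\log(N/(4B))/\log(C\beta)\rfloor$ for a large constant $C$, and $d=\lceil(k+1)m/2\rceil$. Whenever $k\ge1$, this shows that $\beta$-universality requires $\Omega(B\log(N/B)/\log(2\beta))$ buckets.

It matters that $E_w$ counts all lengths up to $w$. For ranges of one exact length, no compression is possible. Let $N=2w$ and $\mathbf A[i]=i$. For $u\in\{w,w+1\}$, the two-bucket histogram $u\lfloor i/u\rfloor+(u-1)/2$ answers every range of length $u$ exactly. But each entry of $\mathbf A$ is the difference of a rangesum of length $w+1$ and one of length $w$. So any finite factor for both lengths requires $N$ buckets.

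### 5.2 Constructions

Let $\varphi(t)$ be the minimum of $K_t(X-G)$ over arrays $G$ with at most $m$ knots. Then $\varphi(t)$ is nondecreasing and $\varphi(t)/t$ is nonincreasing, so $\varphi$ is continuous. We may assume $\varphi>0$, since otherwise $\mathbf A$ itself has at most $B$ buckets.

**Lemma 5.1.** *Let $L=\lceil N/(g+1)\rceil$. If $K_t(X-G)\le c\,\varphi(t)$ for all $t\in[1,L]$, then at most $g$ further knots suffice for an $O(c^2)$-universal histogram.*

*Proof:* Put $f=X-G$. Let $R$ attain $K_L(f)$, and let $U$ interpolate $R$ on the grid. By (2) and (3), $\|\Delta U\|\le K_L(f)/L$ and $\|f-U\|\le K_L(f)$.

For $t\le L$ we get $K_t(f-U)\le K_t(f)+(t/L)K_L(f)\le2K_t(f)$. For $t\ge L$ we get $K_t(f-U)\le K_L(f)\le c\,\varphi(t)$. Now apply Lemma 2.1 to the residuals of $G+U$ and of each optimal histogram. ∎

Both constructions choose scales $t_1<\dots<t_n$ and arrays $G_j$ attaining $\varphi(t_j)$. Given $s_j$ and $S$, Lemmas 4.2 and 4.1(b) supply arrays $Y_j$ with

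$$\|D_j-Y_j\|=O(\Phi_j),\qquad\|\Delta Y_j\|=O\big(\Phi_j/\sqrt{s_jh_j}\big),\qquad\text{where }\Phi_j=K_{s_j}(D_j).$$

The array $G=G_1+\sum_jY_j$ has at most $(n+|S|/2)m$ knots. For every $i$,

$$X-G=(X-G_i)+\sum_{j<i}(D_j-Y_j)-\sum_{j\ge i}Y_j. \tag{8}$$

**Theorem 5.2.** *For integers $k\ge1$ and $g\ge0$, every signal has an $O(k^2L^{1/k})$-universal histogram with at most $(k+\frac12)m+g+1$ buckets, where $L=\lceil N/(g+1)\rceil$.*

*Proof:* Let $q=\max(2,\lceil L^{1/(2k)}\rceil)$ and $s_0=1$. For $j=1,2,\dots$, put $t_j=qs_{j-1}$ and

$$s_j=\begin{cases}qt_j&\text{if }\varphi(q^2t_j)\le q\,\varphi(t_j),\\ q^2t_j&\text{otherwise.}\end{cases}$$

Stop at the first $n\ge1$ with $s_n\ge L$. Let $S$ be the set of $j<n$ that fall in the second case. Then $q^{2(n-1)+|S|}=s_{n-1}<q^{2k}$. Hence $n+|S|/2\le k+\frac12$, which gives the bucket count, and $n\le k$.

We claim that

$$K_t(X-G_j)\le q\,\varphi(t)\qquad\text{for }s_{j-1}\le t\le s_j. \tag{9}$$

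For $t\le t_j$, the left side is at most $\varphi(t_j)\le q\varphi(t)$. For $t\ge t_j$, it is at most $(t/t_j)\varphi(t_j)$. In the first case $t/t_j\le q$, which suffices. In the second case $\varphi(t)\ge(t/s_j)\varphi(s_j)\ge t\varphi(t_j)/(qt_j)$, which also suffices.

By (9), $\Phi_j\le2q\varphi(s_j)$. So $K_t(D_j-Y_j)\le\|D_j-Y_j\|=O(q\varphi(t))$ for $t\ge s_j$. We next show that $K_t(Y_j)=O(q\varphi(t))$ for $t\le s_j$.

- If $j\in S$, then $K_t(Y_j)\le t\|\Delta Y_j\|=O(qt\varphi(s_j)/s_j)=O(q\varphi(t))$.
- If $j\notin S$, then $s_jh_j=t_j^2$ and $t_{j+1}=q^2t_j$, so $\Phi_j\le q\varphi(t_j)+\varphi(t_{j+1})\le2q\varphi(t_j)$. For $t\le t_j$, we have $K_t(Y_j)\le t\|\Delta Y_j\|=O(qt\varphi(t_j)/t_j)=O(q\varphi(t))$. For $t_j\le t\le s_j$, we have $K_t(Y_j)\le\Phi_j+\|D_j-Y_j\|=O(q\varphi(t))$.

Given $t\in[1,L]$, choose $i$ with $s_{i-1}\le t\le s_i$. Each of the $n\le k$ terms in (8) has $K_t=O(q\varphi(t))$. Lemma 5.1 completes the proof. ∎

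To avoid the factor $k^2$, we space the scales so that the sums in (8) are geometric. This choice of scales is a standard device of interpolation theory, due to Oskolkov; see [1].

**Theorem 5.3.** *For $N\ge B$, every signal has an $O(1)$-universal histogram with $O(B\log(2N/B))$ buckets.*

*Proof:* Take $g=B-1$, so that $L=\lceil N/B\rceil$. Write $\varphi_j=\varphi(t_j)$ and set $t_1=1$. Let $t_{j+1}$ be the least $t\in(t_j,L]$ with

$$\varphi(t)\ge2\varphi_j\quad\text{and}\quad\varphi(t)/t\le\varphi_j/(2t_j),$$

or $L$ if there is none. Stop at $t_n=L$. Every step except possibly the last multiplies the scale by at least 4, so $n=O(\log 2L)$.

Let $S=\{1,\dots,n-1\}$ and $s_j=\lceil\sigma_j\rceil$, where $\sigma_j=t_j\varphi_{j+1}/\varphi_j\in[t_j,t_{j+1}]$. Both $X-G_j$ and $X-G_{j+1}$ have $K_{\sigma_j}\le\varphi_{j+1}$, so $\Phi_j\le4\varphi_{j+1}$. Thus $\|D_j-Y_j\|=O(\varphi_{j+1})$ and $\|\Delta Y_j\|=O(\varphi_j/t_j)$. By (8),

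$$K_{t_i}(X-G)=O\Big(\varphi_i+\sum_{j<i}\varphi_{j+1}+t_i\sum_{j\ge i}\varphi_j/t_j\Big)=O(\varphi_i).$$

Now let $t_i\le t\le t_{i+1}$. By continuity and the choice of $t_{i+1}$, either $\varphi_{i+1}\le2\varphi_i$ or $\varphi_{i+1}/t_{i+1}\ge\varphi_i/(2t_i)$. In the first case use $K_t\le K_{t_{i+1}}$, and in the second use $K_t\le(t/t_i)K_{t_i}$. Both give $K_t(X-G)=O(\varphi(t))$, and Lemma 5.1 applies. ∎

## 6 Conclusions

Rangesum guarantees can be combined with pointwise ones, but not within twice the number of buckets. For $B\ge4$, a factor independent of $N$ takes exactly $\lfloor(5B-3)/2\rfloor$ buckets. Beyond the union of the two sets of boundaries, one further boundary is needed for each pair of pointwise boundaries, to cancel the mass between them. Serving all range lengths costs a logarithmic factor in buckets.

Two gaps remain. The least $\alpha$ for which $\alpha B$ buckets always match both optima with no loss lies between $5/2$ and $10$. For universal histograms, we determined the exponent $1/k$ when $k+\frac12<\alpha<k+1$. The lower bound also holds for $k<\alpha\le k+\frac12$, and we leave open whether it is attained there.

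## References

[1] Yu. A. Brudnyi and N. Ya. Krugljak. *Interpolation Functors and Interpolation Spaces I.* North-Holland, 1991.

[2] M. Crouzeix and V. Thomée. The stability in $L_p$ and $W^1_p$ of the $L_2$-projection onto finite element function spaces. Math. Comp. 48 (1987), 521–532.

[3] R. A. DeVore and G. G. Lorentz. *Constructive Approximation.* Springer, 1993.

[4] A. Gilbert, Y. Kotidis, S. Muthukrishnan and M. Strauss. Optimal and approximate computation of summary statistics for range aggregates. PODS 2001, 227–236.

[5] Y. Ioannidis and V. Poosala. Histogram-based solutions to diverse database estimation problems. IEEE Data Engineering Bulletin, 1995.

[6] H. V. Jagadish, N. Koudas, S. Muthukrishnan, V. Poosala, K. Sevcik and T. Suel. Optimal histograms with quality guarantees. VLDB 1998, 275–286.

[7] N. Koudas, S. Muthukrishnan and D. Srivastava. Optimal histograms for hierarchical range queries. PODS 2000, 196–204.

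[8] S. Muthukrishnan and M. Strauss. Rangesum histograms. SODA 2003.

[9] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[10] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. Econometrica 37 (1969), 25–38.

[11] F. Tantardini, A. Veeser and R. Verfürth. Robust localization of the best error with finite elements in the reaction-diffusion norm. Constructive Approximation 42 (2015).
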